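# The bias of multivariate response sliced inverse regression with many random indices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Hall–Li theorem; Linearity condition; Multivariate response; Pooled marginal slicing

**Abstract.** Multivariate response sliced inverse regression averages the kernel matrices of $q$ marginal regressions. We determine what this average estimates without the linearity condition. Each response is assumed to have fixed slices and a bounded number of indices, drawn from a normal law on a $\kappa$-dimensional subspace. The sufficient predictors have bounded eighth moments in every direction and a concentrated norm, and the other predictors are arbitrary. Then $\kappa$ times the pooled matrix equals a signal term plus an explicit term in the third moments of the predictors, up to an error of order $\kappa^{-1/2}+(\kappa\log\kappa/q)^{1/2}$. The order $\kappa^{-1/2}$ is sharp. The third-moment term can supply the leading eigenvector even when every marginal linearity condition nearly holds. If the signal is nondegenerate and quadratic forms in the sufficient predictors have bounded variance, it costs asymptotically at most one extra direction. A sample version is proved for bounded predictors and conditionally independent responses.

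## 1. Introduction

Regressions with many responses are easier to study when all the responses depend on a $p$-dimensional predictor $\mathbf X$ through a few linear combinations. For $\mathbf Y=(Y_w)\in\mathrm R^q$ and the standardized predictor $\mathbf Z$, this is expressed by

$$\mathbf Y\perp\mathbf Z\mid\phi'\mathbf Z, \tag{1}$$

where $\phi$ is a $p\times\kappa$ matrix of rank $\kappa$. The smallest subspace spanned by such a matrix is the central subspace (CS) (Cook, 1998). Sliced inverse regression (SIR) (Li, 1991) estimates directions in the CS from the means of $\mathbf Z$ within slices of the response.

Joint slicing is impractical for large $q$. Aragon (1997), Saracco (2005), Lue (2009) and Coudret et al. (2014) therefore combined the SIR analyses of the individual responses; see Dong et al. (2022) for a review. Following Lue (2009), we refer to the average of the marginal SIR matrices as multivariate response SIR (mrSIR). Lue's Proposition 2 shows that mrSIR is unbiased under a linearity condition, imposed either on the joint CS or on every marginal CS. As is customary, the condition is supported by the theorem of Hall and Li (1993) that it holds approximately for most low-dimensional projections.

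In this article we ask whether that support survives pooling. There is reason for doubt. When the marginal indices are spread over $\kappa$ dimensions, averaging reduces the signal eigenvalues to order $1/\kappa$. A departure from linearity that is negligible for each response need not be reduced, since all the responses may share it.

We answer the question for large $\kappa$ and $q\gg\kappa\log\kappa$. We assume fixed slices, indices drawn from a normal law on the span of $\phi$, and two moment conditions on $\phi'\mathbf Z$. The subspace itself is arbitrary, and so is the dependence of the remaining predictors on $\phi'\mathbf Z$. We find that pooling removes every nonlinearity except the covariances between $\mathbf Z$ and quadratic functions of $\phi'\mathbf Z$.

Approximate marginal linearity thus turns out to be neither sufficient nor necessary. In one example it holds with mean squared error $O(1/\kappa)$, yet the leading mrSIR direction is asymptotically orthogonal to the CS. In another the marginal SIR directions have a bias that does not vanish, yet mrSIR recovers the CS.

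Section 2 reviews mrSIR and the closest earlier results. Section 3 gives the model and analyzes a single slice mean. In Section 4 we derive the expansion of the pooled matrix, its consequences and its sample version. Section 5 contains four examples and Section 6 concludes.

Throughout, $E\mathbf Z=0$ and $E\mathbf Z\mathbf Z'=\mathrm I_p$. We write $\mathscr S(A)$ for the column space of $A$, and $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Let $P$ be the orthogonal projection onto $\mathscr S(\phi)$, let $Q=\mathrm I_p-P$, and let $\mathbf U=\phi'\mathbf Z$.

## 2. General regression context

### 2.1. Multivariate response SIR

Let $\tilde Y_w\in\{1,\dots,h_w\}$ be the slice containing $Y_w$. Put $\tau_{sw}=\Pr(\tilde Y_w=s)$ and $c_{sw}=E\{\mathbf Z\,1(\tilde Y_w=s)\}$, and define

$$\Theta_w=\operatorname{var}\{E(\mathbf Z\mid\tilde Y_w)\}=\sum_s\frac{c_{sw}c_{sw}'}{\tau_{sw}},\qquad \bar\Theta=\frac1q\sum_{w=1}^q\Theta_w. \tag{2}$$

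Terms with $\tau_{sw}=0$ are omitted. Lue (2009) weights $\Theta_w$ by the share of its trace carried by its significant eigenvalues. In the population that share is one whenever $\Theta_w\ne0$, so (2) is Lue's matrix up to a positive factor. Denote its eigenvalues by $\rho_1\ge\cdots\ge\rho_p$.

### 2.2. Approximate linearity

Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) showed that $E(\mathbf Z\mid B'\mathbf Z)$ is nearly linear for most matrices $B$ with few columns. Their conditions on $\mathbf Z$ descend from Diaconis and Freedman (1984). These results let $B$ range over all directions of $\mathrm R^p$, whereas our indices are confined to a fixed subspace. They also treat one projection at a time, and Example 1 shows that even an error bound of order $1/\kappa$ for each projection would not settle the pooled problem.

Cook and Nachtsheim (1994), Li and Dong (2009) and Ma and Zhu (2012) deal with nonlinearity by changing the estimator. Our concern is the behavior of (2) as it stands.

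### 2.3. Random feature expansions

With random indices, $\bar\Theta$ is related to a random feature kernel, and we borrow the Hermite expansion used for such kernels (Daniely et al., 2016). El Karoui (2010) and Couillet and Benaych-Georges (2016) approximated high-dimensional kernel matrices by low-order expansions. Closest to our result, Liao and Couillet (2018) obtained a linear term, a squared-norm term and a covariance term for random feature Gram matrices. Their theorem covers Gaussian mixtures and a list of specific nonlinearities. Cranston et al. (2026) give further quadratic approximations of Gram matrices, and Mei et al. (2022) analyze population operators on the sphere and the hypercube.

The form of our three terms is therefore anticipated. What we add is a population bound that holds under moment conditions alone, for all measurable links, and uniformly over all square-integrable functions of $\mathbf U$. This uniformity is what allows the remaining predictors to be arbitrary.

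## 3. Slice means for a random index

Let $\kappa\ge2$, fix $k\ge1$, $L\ge1$ and $\tau_0>0$, and let $G\sim N(0,\mathrm I_k)$. We assume the following.

**(A)** $E(v'\mathbf U)^8\le L$ for every unit vector $v$, and $E(|\mathbf U|^2-\kappa)^4\le L\kappa^2$.

**(B)** $\Pr(\tilde Y_w=s\mid\mathbf Z)=\pi_{sw}(\xi_w'\mathbf U/\sqrt\kappa)$. The links $\pi_{sw}:\mathrm R^k\to[0,1]$ are nonrandom and measurable, $\sum_s\pi_{sw}=1$, and $\bar\tau_{sw}=E\pi_{sw}(G)\ge\tau_0$.

**(C)** The $\kappa\times k$ matrices $\xi_1,\dots,\xi_q$ have independent standard normal entries and are drawn before the data.

Condition (A) involves only the sufficient predictors and does not require a density. It holds, for example, if they are independent with unit variances and bounded eighth moments. Condition (B) says that each response has at most $k$ indices and that its cut points do not depend on them. The links may be discontinuous and may differ between responses, and $h_w\le1/\tau_0$. Condition (C) gives a meaning to "most" choices of indices within $\mathscr S(\phi)$.

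We use $E$ for expectation with the indices fixed and $E_\xi$ for averaging over them. The letter $C$ denotes constants that depend only on $k$, $L$ and $\tau_0$.

Consider one link $\pi$ and one index matrix $\xi$. Put

$$\bar\tau=E\pi(G),\quad b=E\{\pi(G)G\},\quad A=E\{\pi(G)(GG'-\mathrm I_k)\},\quad t=|\mathbf U|^2/\kappa-1.$$

For a function $f=f(\mathbf U)$ define

$$J=E\big[f\{\pi(\xi'\mathbf U/\sqrt\kappa)-\bar\tau\}\big],$$

$$\mathcal Q=|b|^2|E(f\mathbf U)|^2+\frac\kappa4(\operatorname{tr}A)^2\{E(ft)\}^2+\frac1{2\kappa}\|A\|_F^2\,\|E(f\mathbf U\mathbf U')\|_F^2 .$$

**Proposition 1.** *Suppose that* (A) *and* (C) *hold, that $\pi:\mathrm R^k\to[0,1]$ is measurable, and that $Ef^2\le1$. Then $\mathcal Q\le C$, and*

(a) $|\kappa E_\xi J^2-\mathcal Q|\le C\kappa^{-1/2}$;

(b) $J=J^{\rm lo}+J^{\rm hi}$, *where* $E_\xi(J^{\rm lo})^4\le C\kappa^{-2}$ *and* $E_\xi(J^{\rm hi})^2\le C\kappa^{-3/2}$;

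(c) $|E_\xi J-\tfrac12\operatorname{tr}A\,E(ft)|\le C\kappa^{-1}$.

**Proof.** Write $\pi-\bar\tau=g+\psi$, where $g(x)=b'x+\frac12(x'Ax-\operatorname{tr}A)$. Under the law of $G$, the remainder $\psi$ is orthogonal to all polynomials of degree at most two. Also $|b|+\|A\|_F\le C$, so $|\psi(x)|\le C(1+|x|^2)$. Split $J=J_g+J_\psi$ accordingly. A subscript $*$ marks an independent copy of $\mathbf U$ or of a function of it.

*The quadratic part.* With $m=E(f\mathbf U)$ and $T=E(f\mathbf U\mathbf U')$,

$$J_g=\tfrac12\operatorname{tr}A\,E(ft)+\kappa^{-1/2}m'\xi b+\frac1{2\kappa}\{\operatorname{tr}(A\xi'T\xi)-\operatorname{tr}A\operatorname{tr}T\}.$$

The three terms are orthogonal in $\xi$, and $\operatorname{tr}(A\xi'T\xi)$ has variance $2\|A\|_F^2\|T\|_F^2$. Hence $\kappa E_\xi J_g^2=\mathcal Q$. Condition (A) gives $|m|\le C$, $\kappa\{E(ft)\}^2\le C$ and

$$E(\mathbf U'\mathbf U_*)^4\le C\,E|\mathbf U|^4\le C\kappa^2. \tag{3}$$

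Thus $\|T\|_F^2=E\{ff_*(\mathbf U'\mathbf U_*)^2\}\le C\kappa$ by the Cauchy–Schwarz inequality, and $\mathcal Q\le C$.

*Expansion of the remainder.* Let $R=|\mathbf U|/\sqrt\kappa$ and $\mathbf V=\mathbf U/|\mathbf U|$, taking any fixed unit vector if $\mathbf U=0$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathrm R^k$, and put $a_\alpha(r)=E\{\psi(rG)H_\alpha(G)\}$. Given $\mathbf U$, the vector $\xi'\mathbf V$ is standard normal, so

$$\psi(R\,\xi'\mathbf V)=\sum_\alpha a_\alpha(R)H_\alpha(\xi'\mathbf V)$$

in mean square over $\xi$. The partial sums have mean-square norm at most $C(1+R^2)$. We may therefore integrate against $f$ term by term, obtaining

$$J_\psi=\sum_\alpha I_\alpha,\qquad I_\alpha=E\{f\,a_\alpha(R)H_\alpha(\xi'\mathbf V)\}.$$

For unit vectors $v$ and $v_*$, the mean of $H_\alpha(\xi'v)H_{\alpha'}(\xi'v_*)$ is $(v'v_*)^{|\alpha|}$ if $\alpha=\alpha'$ and zero otherwise. So the $I_\alpha$ are mutually orthogonal, and

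$$E_\xi I_\alpha^2=E\{ff_*\,a_\alpha(R)a_\alpha(R_*)(\mathbf V'\mathbf V_*)^{|\alpha|}\}. \tag{4}$$

Moreover, $I_\alpha$ is a polynomial of degree at most $|\alpha|$ in $\xi$ and is orthogonal to all polynomials of lower degree.

*The coefficients.* Let $\gamma$ be the density of $G$. For $|\alpha|\le2$, the representation

$$a_\alpha(r)=\int\psi(x)H_\alpha(x/r)\gamma(x/r)r^{-k}\,dx$$

shows that the first two derivatives of $a_\alpha$ are bounded by $C$ on $[1/2,2]$. Orthogonality gives $a_\alpha(1)=0$ and $a_0'(1)=E\{\psi(G)(|G|^2-k)\}=0$. Outside $[1/2,2]$ we have $|r^2-1|\ge3/4$ and $|a_\alpha(r)|\le C(1+r^2)$. Since $t=R^2-1$, it follows that

$$|a_0(R)|\le Ct^2,\qquad |a_\alpha(R)|\le C|t|\quad(|\alpha|=1,2). \tag{5}$$

For $|\alpha|\ge3$, $a_\alpha(r)$ is also the Hermite coefficient of $x\mapsto\pi(rx)$. Hence $\sum_{|\alpha|\ge3}a_\alpha(r)^2\le1$ for every $r$.

*Moments of $\mathbf V$.* By (A), $Et^4\le L\kappa^{-2}$, so $\Pr(R<1/2)\le C\kappa^{-2}$. On $\{R\ge1/2\}$ we have $|v'\mathbf V|\le2|v'\mathbf U|/\sqrt\kappa$. Therefore

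$$\sup_{|v|=1}E(v'\mathbf V)^4\le C\kappa^{-2},\qquad E(\mathbf V'\mathbf V_*)^8\le C\kappa^{-4}. \tag{6}$$

For the second bound, the event that both $R$ and $R_*$ are below $1/2$ has probability at most $C\kappa^{-4}$. On $\{R\ge1/2\}$, condition on $\mathbf V_*$ and apply (A). The event $\{R_*\ge1/2\}$ is symmetric.

*Bounds for the terms.* Apply the Cauchy–Schwarz inequality to (4), using (5) and (6). For $\alpha=0$, $|\alpha|=1$ and $|\alpha|=2$, respectively, $E_\xi I_\alpha^2$ is at most

$$C\,Et^4,\qquad C\sup_{|v|=1}E\{t^2(v'\mathbf V)^2\},\qquad C(Et^4)^{1/2}\{E(\mathbf V'\mathbf V_*)^8\}^{1/4}.$$

Each of these is at most $C\kappa^{-2}$. For $J^{\rm hi}=\sum_{|\alpha|\ge3}I_\alpha$, since $|\mathbf V'\mathbf V_*|\le1$,

$$E_\xi(J^{\rm hi})^2\le\{E(\mathbf V'\mathbf V_*)^6\}^{1/2}\sum_{|\alpha|\ge3}E\{f^2a_\alpha(R)^2\}\le C\kappa^{-3/2}.$$

Finally, put $J^{\rm lo}=J_g+\sum_{|\alpha|\le2}I_\alpha$. This is a polynomial of degree at most two in $\xi$, so it is orthogonal to $J^{\rm hi}$. The bounds above give $|E_\xi(J^{\rm lo})^2-\mathcal Q/\kappa|\le C\kappa^{-3/2}$, which proves (a). A Gaussian polynomial of degree at most two has $L^4$ norm at most three times its $L^2$ norm (Janson, 1997, Chapter 5), which proves (b). Part (c) follows from $E_\xi J=\frac12\operatorname{tr}A\,E(ft)+I_0$. □

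## 4. Expansion of $\bar\Theta$

### 4.1. Development

Let $b_{sw}$ and $A_{sw}$ be the coefficients $b$ and $A$ of the link $\pi_{sw}$. The links enter the result through three numbers,

$$\lambda=\frac1q\sum_{w,s}\frac{|b_{sw}|^2}{\bar\tau_{sw}},\qquad \mu=\frac1q\sum_{w,s}\frac{(\operatorname{tr}A_{sw})^2}{4\bar\tau_{sw}},\qquad \nu=\frac1q\sum_{w,s}\frac{\|A_{sw}\|_F^2}{2\bar\tau_{sw}}.$$

The predictors enter through their third moments,

$$d=\kappa^{-1/2}E(\mathbf Z|\mathbf U|^2),\qquad M=\kappa^{-1}\sum_{i,j=1}^\kappa E(\mathbf ZU_iU_j)E(\mathbf ZU_iU_j)'.$$

Define

$$\Lambda=\lambda\phi\phi'+\mu dd'+\nu M. \tag{7}$$

Fix a unit vector $v\in\mathrm R^p$ and take $f=E(v'\mathbf Z\mid\mathbf U)$. Then $Ef=0$ and $Ef^2\le1$. By (B), $v'c_{sw}$ is the quantity $J$ for the link $\pi_{sw}$. Furthermore,

$$E(f\mathbf U)=\phi'v,\qquad \sqrt\kappa\,E(ft)=v'd,\qquad \|E(f\mathbf U\mathbf U')\|_F^2=\kappa\,v'Mv.$$

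Hence $v'\Lambda v=q^{-1}\sum_{w,s}\mathcal Q_{sw}/\bar\tau_{sw}$. In particular $\|\Lambda\|\le C$.

We next replace $\tau_{sw}$ by $\bar\tau_{sw}$ in (2). Drop the subscripts. The difference $\Delta=\tau-\bar\tau$ is the quantity $J$ for the constant function $1$. So Proposition 1 and Markov's inequality give

$$E_\xi\Delta^2\le C\kappa^{-1},\qquad \Pr\nolimits_\xi(|\Delta|>\tau_0/2)\le C\kappa^{-3/2}. \tag{8}$$

On the event in (8), the Cauchy–Schwarz inequality gives $J^2/\tau\le1$ and $J^2/\bar\tau\le1/\tau_0$. Off that event, $|J^2/\tau-J^2/\bar\tau|\le2\tau_0^{-2}|\Delta|J^2$. Since $|\Delta|\le1$,

$$E_\xi(|\Delta|J^2)\le2(E_\xi\Delta^2)^{1/2}\{E_\xi(J^{\rm lo})^4\}^{1/2}+2E_\xi(J^{\rm hi})^2\le C\kappa^{-3/2}.$$

Combine these bounds with Proposition 1(a), sum over slices, and take the supremum over $v$. We obtain

$$\|\kappa E_\xi\bar\Theta-\Lambda\|\le C\kappa^{-1/2}. \tag{9}$$

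It remains to compare $\bar\Theta$ with its mean. We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Corollary 7.3.2). It states that independent centered symmetric matrices with $\|S_w\|\le a$ and $\sum_wES_w^2\preceq K$ satisfy

$$E\Big\|\sum_wS_w\Big\|\le C\{(\|K\|\ell)^{1/2}+a\ell\},\qquad \ell=\log(1+2\operatorname{tr}K/\|K\|).$$

Take $S_w=(\Theta_w-E_\xi\Theta_w)/q$. Because $0\preceq\Theta_w\preceq\mathrm I_p$, we may choose $a=1/q$ and $K=q^{-1}(E_\xi\bar\Theta+\kappa^{-1}e_1e_1')$, with $e_1$ the first coordinate vector. Then $1/(\kappa q)\le\|K\|\le C/(\kappa q)$ by (9). Also $\operatorname{tr}K\le C/q$, since $\operatorname{rank}\Theta_w\le1/\tau_0$. Thus $\ell\le C\log\kappa$ and

$$\kappa E_\xi\|\bar\Theta-E_\xi\bar\Theta\|\le C\{(\kappa\log\kappa/q)^{1/2}+\kappa\log\kappa/q\}. \tag{10}$$

Together, (9) and (10) prove the main result.

**Theorem 1.** *Assume* (A)–(C) *and $q\ge\kappa\log\kappa$. Let $\epsilon=\kappa^{-1/2}+(\kappa\log\kappa/q)^{1/2}$. Then*

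$$E_\xi\big\|\kappa\bar\Theta-(\lambda\phi\phi'+\mu dd'+\nu M)\big\|\le C\epsilon .$$

*The constant does not depend on $p$, on the conditional law of $\mathbf Z$ given $\mathbf U$, or on the dependence among the responses.*

The first term in (7) is the signal. The second has rank at most one and comes from the covariance of the predictors with $|\mathbf U|^2$. The third is small when

$$\operatorname{var}(\mathbf U'B\mathbf U)\le L\|B\|_F^2\quad\text{for all symmetric }B. \tag{11}$$

For a suitable $L$, condition (11) holds when the $U_i$ are independent with bounded fourth moments, or when $\mathbf U$ satisfies a Poincaré inequality with a bounded constant.

Let $Q_m$ be the projection onto the eigenvectors of $\bar\Theta$ after the first $m$, with $Q_m=0$ if $m\ge p$. Then $\|Q_mP\|$ is the sine of the largest angle between a direction in $\mathscr S(\phi)$ and the span of the first $m$ mrSIR directions. The following two corollaries are proved in the Appendix.

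**Corollary 1.** *Under the conditions of Theorem 1, suppose that $\lambda\phi\phi'\succeq\lambda_0P$ for a constant $\lambda_0>0$, on which $C$ may now depend.*

(a) *For every $j\ge1$, $E_\xi\|Q_{\kappa+j}P\|^2\le C(\epsilon+j^{-1/2})$.*

(b) *If* (11) *holds, then $E_\xi\|Q_{\kappa+1}P\|^2\le C\epsilon$ and $E_\xi(\kappa\rho_{\kappa+2})\le C\epsilon$.*

(c) *If $E(Q\mathbf Z\,U_iU_j)=0$ for all $i,j$, or if every $A_{sw}=0$, then $E_\xi\|Q_\kappa P\|\le C\epsilon$ and $E_\xi(\kappa\rho_{\kappa+1})\le C\epsilon$.*

(d) *Along a sequence with $\epsilon\to0$, both $\|Q_\kappa P\|$ and $\kappa\rho_{\kappa+1}$ tend to zero in probability if and only if $\|Q(\mu dd'+\nu M)Q\|\to0$.*

Part (b) says that one extra direction is asymptotically enough, however badly linearity fails. The first alternative in (c) replaces the linearity condition by a condition on third moments. It holds whenever $\mathbf Z$ and $-\mathbf Z$ have the same law.

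The second alternative in (c) restricts the slicing instead. Suppose that $k=1$ and that $Y_w$ is a strictly increasing function $g_w$ of its index plus independent, symmetric, continuous noise. With two slices cut at $g_w(0)$, the functions $\pi_{sw}-1/2$ are odd, so $A_{sw}=0$.

When the links are common to all responses, the rank-one term can be removed. Let

$$c_s^*=q^{-1}\sum_wc_{sw},\qquad \tau_s^*=q^{-1}\sum_w\tau_{sw},\qquad \Theta^*=\sum_sc_s^*c_s^{*\prime}/\tau_s^*.$$

This is the SIR matrix of a response chosen at random, with its label discarded.

**Corollary 2.** *Under the conditions of Theorem 1, suppose that $\pi_{sw}$ does not depend on $w$ and that $\epsilon\to0$. Then*

$$\|\kappa(\bar\Theta-\Theta^*)-\lambda\phi\phi'-\nu M\|=O_p(\epsilon).$$

*If also* (11) *holds and $\lambda\phi\phi'\succeq\lambda_0P$, then the first $\kappa$ eigenvectors of $\bar\Theta-\Theta^*$ span $\mathscr S(\phi)$ up to an angle $O_p(\epsilon)$.*

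### 4.2. Sample version

Given the indices, let $(\mathbf Z_i,\mathbf Y_i)$, $i=1,\dots,n$, be an iid sample. Let $\hat\tau_{sw}$ be the slice proportions and $\hat\Sigma$ the sample covariance matrix of $\mathbf Z$. Let $\hat c_{sw}$ be the sample covariance of $\mathbf Z$ with $1(\tilde Y_w=s)$. Covariances use divisor $n$. Equally weighted mrSIR, with estimated standardization, uses

$$\hat{\bar\Theta}=\hat\Sigma^{-1/2}\Big(\frac1q\sum_{w,s}\frac{\hat c_{sw}\hat c_{sw}'}{\hat\tau_{sw}}\Big)\hat\Sigma^{-1/2}.$$

Although the signal eigenvalues are of order $1/\kappa$, the required sample size carries no factor of $\kappa$. The proof is in the Appendix.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that $|\mathbf Z|^2\le Lp$ almost surely and that the responses are conditionally independent given $\mathbf Z$. If $\delta=\{p\log(pq)/n\}^{1/2}\to0$, then*

$$\|\kappa\hat{\bar\Theta}-\Lambda\|=O_p(\epsilon+\delta).$$

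*When $\lambda\phi\phi'\succeq\lambda_0P$, parts* (a)–(c) *of Corollary 1 hold for $\hat{\bar\Theta}$ as bounds in probability, with $\epsilon+\delta$ in place of $\epsilon$.*

## 5. Examples

All four examples are population calculations. They have $\mathbf Z=(\mathbf U',\mathbf W')'$, $\phi=(\mathrm I_\kappa,0)'$ and binary responses $Y_w=1(\xi_w'\mathbf U/\sqrt\kappa>c)$ with $k=1$. We take

$$\mathbf W=\omega\mathbf W_0+(1-\omega^2)^{1/2}\eta,$$

where $0<\omega<1$, $\eta$ is independent standard normal noise, and $\mathbf W_0$ is standardized and uncorrelated with $\mathbf U$. Then $\mathbf Z$ has a positive density, and $\mathscr S(\phi)$ is almost surely the CS when $q\ge\kappa$. With $\gamma$ and $\Phi$ the standard normal density and distribution function,

$$\lambda=\frac{\gamma(c)^2}{\Phi(c)\{1-\Phi(c)\}},\qquad \mu=\frac{c^2\lambda}4,\qquad \nu=\frac{c^2\lambda}2 .$$

Except in Example 3, $\mathbf U\sim N(0,\mathrm I_\kappa)$.

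**Example 1 (approximate linearity is not sufficient).** Let $W_0=(|\mathbf U|^2-\kappa)/\sqrt{2\kappa}$. For every unit vector $\theta$, $E(\mathbf U\mid\theta'\mathbf U)$ is linear and

$$E(W\mid\theta'\mathbf U)=\omega\{(\theta'\mathbf U)^2-1\}/\sqrt{2\kappa}.$$

So every marginal linearity condition holds with mean squared error $\omega^2/\kappa$. However, $d=\sqrt2\,\omega e_p$ and $\|M\|=2\omega^2/\kappa$, where $e_p$ is the last coordinate vector. Theorem 1 gives

$$\kappa\bar\Theta=\lambda\{P+\tfrac12c^2\omega^2e_pe_p'\}+O_p(\epsilon).$$

If $c^2\omega^2>2$ and $\epsilon\to0$, the leading eigenvector approaches the irrelevant direction $e_p$, and $\|Q_\kappa P\|\to1$ in probability. This happens, for instance, when $\omega=0.9$ and $c=1.645$, so that the responses have prevalence near 5%. The extra direction in Corollary 1(b) is therefore needed.

**Example 2 (approximate linearity is not necessary).** Let $\mathbf W_0=(U_iU_j)_{i<j}$ and $c\ne0$. Put $\theta=\xi_w/|\xi_w|$ and $c_w=c\sqrt\kappa/|\xi_w|$. The marginal SIR direction is proportional to

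$$\big(\theta,\ \omega c_w(\theta_i\theta_j)_{i<j}\big).$$

As $\kappa\to\infty$, the tangent of its angle with the CS converges in probability to $\omega|c|/\sqrt2$.

Joint slicing is also misleading here. For fixed $\kappa$, the half-spaces defining $Y_1,Y_2,\dots$ almost surely separate the points of $\mathrm R^\kappa$. By martingale convergence, $\operatorname{var}\{E(\mathbf Z\mid\mathbf Y)\}\to P+\omega^2Q$ as $q\to\infty$. This limit has $\kappa(\kappa-1)/2$ spurious eigenvalues of the same order as the signal.

In contrast, $d=0$ and $M=2\omega^2Q/\kappa$. Hence $\kappa\bar\Theta=\lambda P+O_p(\epsilon)$, and mrSIR recovers the CS as $\epsilon\to0$.

**Example 3 (the term $M$ is needed).** Let $\kappa$ be even, let $D=\operatorname{diag}(\mathrm I_{\kappa/2},-\mathrm I_{\kappa/2})$, and let $W_0=\pm1$ with equal probabilities. Given $W_0$, let $\mathbf U\sim N(0,\mathrm I_\kappa+W_0D/2)$. Condition (A) holds and $d=0$. But $E(W\mathbf U\mathbf U')=\omega D/2$, so $M=\omega^2e_pe_p'/4$. The matrix $\Lambda$ has the spurious eigenvalue $c^2\omega^2\lambda/8$.

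**Example 4 (the rate is sharp).** Let $c=0$ and $W_0=U_1(|\mathbf U|^2-\kappa-2)/\sqrt{2\kappa+4}$. Since $\mathbf Z$ is symmetric, $\Lambda=\lambda P$. The norm and direction of $\mathbf U$ are independent, and $E|\mathbf U|^3=(\kappa+1)E|\mathbf U|$. Hence

$$E\{\mathbf Z\,1(\theta'\mathbf U>0)\}=\gamma(0)\big(\theta',\,-\omega\theta_1/\sqrt{2\kappa+4}\big)'.$$

For every $q\ge\kappa$, the space $\mathscr S(\bar\Theta)$ almost surely has dimension $\kappa$. Its largest angle with the CS has tangent exactly $\omega/\sqrt{2\kappa+4}$. So the term $\kappa^{-1/2}$ cannot be improved in Corollary 1(c), nor, by inequality (13) below, in Theorem 1.

## 6. Conclusion

With many responses whose indices are drawn from a normal law on a large subspace, and under the moment condition (A), the leading bias of mrSIR is determined by third moments. Pooling suppresses all other departures from linearity, including some that seriously bias both marginal and joint slicing. It preserves the covariance between the predictors and the squared length of the sufficient predictors, although each marginal analysis barely sees that covariance. Under (11) and a nondegenerate signal, one extra direction is asymptotically enough to absorb it.

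The results are informative for large $\kappa$, and Example 4 shows that additional responses cannot compensate for a small $\kappa$. We have treated fixed cut points and equal weights. Slices at sample quantiles and the pretested sample weights of Lue (2009) are not covered. Without linearity the rank of $\bar\Theta$ can exceed $\kappa$, so a test of rank need not estimate the dimension of the CS.

## Appendix

**Proof of Corollary 1.** Let $\mathcal E=\|\kappa\bar\Theta-\Lambda\|$, and write $\sigma_j(\cdot)$ for the $j$th largest eigenvalue, taken as zero for $j>p$. For a unit vector $x$ in the range of $Q_m$, Weyl's inequality gives

$$\lambda_0|Px|^2\le x'\Lambda x\le\kappa\rho_{m+1}+\mathcal E\le\sigma_{m+1}(\Lambda)+2\mathcal E. \tag{12}$$

The first two terms of (7) have total rank at most $\kappa+1$. Therefore $\sigma_{\kappa+j+1}(\Lambda)\le\nu\,\sigma_j(M)$, and $\nu\le C$.

(a) Write $M=\kappa^{-1}FF'$ with $F=E\{\mathbf Z(\mathbf U\otimes\mathbf U)'\}$. Bessel's inequality gives $F'F\preceq E\{(\mathbf U\otimes\mathbf U)(\mathbf U\otimes\mathbf U)'\}$. The squared Frobenius norm of the right side is $E(\mathbf U'\mathbf U_*)^4$. By (3), $\|M\|_F\le C$, so $\sigma_j(M)\le Cj^{-1/2}$. Apply (12) and Theorem 1.

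(b) For a unit vector $v$, $\kappa\,v'Mv$ is the supremum of $\operatorname{cov}(v'\mathbf Z,\mathbf U'B\mathbf U)^2$ over symmetric $B$ with $\|B\|_F=1$. Thus (11) gives $\|M\|\le L/\kappa$. Apply (12) with $m=\kappa+1$.

(c) In either case $\Lambda=P\Lambda P\succeq\lambda_0P$. Hence $\kappa\rho_{\kappa+1}\le\mathcal E$ and $\|Q_\kappa\Lambda\|\le2\mathcal E$. Since $P=\Lambda\Lambda^+$ with $\|\Lambda^+\|\le1/\lambda_0$,

$$\|Q_\kappa P\|\le2\mathcal E/\lambda_0. \tag{13}$$

(d) The matrix $N=\mu dd'+\nu M$ is positive semidefinite and bounded. If $\|QNQ\|\to0$, then $\|QN\|\to0$, and the argument for (c) applies with $P\Lambda P$ in place of $\Lambda$. Conversely, $\|(\mathrm I-Q_\kappa)Q\|=\|Q_\kappa P\|$ because the two subspaces have the same dimension. Hence

$$\|QNQ\|=\|Q\Lambda Q\|\le\kappa\rho_1\|Q_\kappa P\|^2+\kappa\rho_{\kappa+1}+\mathcal E.$$

The right side tends to zero in probability, since $\kappa\rho_1\le C+\mathcal E$. The left side is nonrandom. □

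**Proof of Corollary 2.** Proposition 1(c), applied with $f=E(v'\mathbf Z\mid\mathbf U)$ for all unit $v$, gives

$$|\sqrt\kappa\,E_\xi c_s^*-\tfrac12(\operatorname{tr}A_s)d|\le C\kappa^{-1/2}.$$

The $c_{sw}$ are independent over $w$ and $|c_{sw}|\le1$, so $E_\xi|c_s^*-E_\xi c_s^*|^2\le1/q$. Also $|d|\le C$ by (A), and $\tau_s^*=\bar\tau_s+O_p(\kappa^{-1/2})$ by (8). Therefore $\|\kappa\Theta^*-\mu dd'\|=O_p(\epsilon)$, and the first claim follows from Theorem 1. Under (11), $\|M\|\le L/\kappa$, and the argument for (13) gives the second claim. □

**Proof of Theorem 2.** Call a pair $(s,w)$ regular if $\tau_{sw}\ge\tau_0/2$. By (8), the expected number of other pairs is at most $Cq\kappa^{-3/2}$. Each term $c_{sw}c_{sw}'/\tau_{sw}$ is bounded by $\mathrm I_p$, and so is its standardized sample version. The other pairs therefore contribute $O_p(\kappa^{-1/2})$ to both $\kappa\bar\Theta$ and $\kappa\hat{\bar\Theta}$.

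Let $\zeta$ be the vector with entries $\{1(\tilde Y_w=s)-\tau_{sw}\}/\sqrt{q\tau_{sw}}$ over the regular pairs. Then $|\zeta|^2\le4/\tau_0$. We claim that $\Psi=E\zeta\zeta'$ satisfies

$$E_\xi\|\Psi\|\le C/\kappa. \tag{14}$$

By conditional independence, $E\{\operatorname{var}(\zeta\mid\mathbf Z)\}$ is block diagonal, with one block per response. Each block has norm at most $1/q\le C/\kappa$.

The norm of $\operatorname{var}\{E(\zeta\mid\mathbf Z)\}$ is the supremum of $|E\{f(\mathbf U)\zeta\}|^2$ over centered $f$ with $Ef^2\le1$. Choose an orthonormal basis $f_1,f_2,\dots$ of the centered square-integrable functions of $\mathbf U$. The supremum over the span of $f_1,\dots,f_m$ is at most the norm of the matrix (2) formed with $(f_1,\dots,f_m)'$ in place of $\mathbf Z$.

The bounds $\|E_\xi\bar\Theta\|\le C/\kappa$ and (10) used only that $E(v'\mathbf Z\mid\mathbf U)$ is centered with second moment at most one. They therefore apply to this matrix and bound its expected norm by $C/\kappa$, uniformly in $m$. Monotone convergence proves (14).

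Put $\Gamma=E(\mathbf Z\zeta')$. The regular part of $\bar\Theta$ is $\Gamma\Gamma'$, and $\|\Gamma\|^2\le\|\Psi\|=O_p(1/\kappa)$. The regular part of $\hat{\bar\Theta}$ is $\hat\Sigma^{-1/2}\hat\Gamma\hat D\hat\Gamma'\hat\Sigma^{-1/2}$, where

$$\hat\Gamma=n^{-1}\sum_i\mathbf Z_i\zeta_i'-\bar{\mathbf Z}\bar\zeta',\qquad \hat D=\operatorname{diag}(\tau_{sw}/\hat\tau_{sw}).$$

We use the rectangular matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered $d_1\times d_2$ matrices with $\|S_i\|\le a$, it states that $E\|\sum S_i\|\le(2V\ell)^{1/2}+a\ell/3$. Here $\ell=\log(d_1+d_2)$, and $V$ is the larger of $\|\sum ES_iS_i'\|$ and $\|\sum ES_i'S_i\|$.

In our case $\ell\le C\log(pq)$ and $\|\mathbf Z\zeta'\|\le C\sqrt p$. Also

$$\|E(|\zeta|^2\mathbf Z\mathbf Z')\|\le C,\qquad \|E(|\mathbf Z|^2\zeta\zeta')\|\le Lp\|\Psi\|,\qquad |\bar{\mathbf Z}||\bar\zeta|=O_p(\sqrt p/n).$$

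Since $p\ge\kappa$, conditioning on the indices and using (14) gives

$$\|\hat\Gamma-\Gamma\|=O_p(\delta/\sqrt\kappa+\delta^2/\sqrt p)=O_p(\delta/\sqrt\kappa).$$

The same inequality gives $\|\hat\Sigma-\mathrm I_p\|=O_p(\delta)$. Hoeffding's inequality and a union bound give $\|\hat D-\mathrm I\|=O_p(\delta)$. Hence

$$\kappa\|\hat{\bar\Theta}-\bar\Theta\|=O_p(\delta+\kappa^{-1/2}),$$

and Theorem 1 yields the expansion. The last assertion follows from (12) and (13) with $\hat{\bar\Theta}$ in place of $\bar\Theta$. □
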